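# Convergence of Two-Layered Forgetting Recursive Least Squares under Finite Excitation: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layered forgetting recursive least squares (TLF-RLS) combines directional forgetting (DF) in an inner layer with exponential or matrix forgetting in an outer layer. Tsuruhara and Ito state that, under finite excitation (FE), its parameter error converges globally and exponentially for arbitrary forgetting factors. This paper gives a short, self-contained analysis of that statement, which concerns constant parameters and noise-free data. Let $\mu$ be the inner forgetting factor, and let $\lambda<1$ bound the outer ones. If DF is used with its customary dead zone, FE alone gives an error of order $\lambda^k$ for all $\lambda$ and $\mu$. Without a dead zone, the same estimate holds whenever the inner matrix stays uniformly positive definite, as the original proof requires. FE does not imply that property, and the statement as printed is false. Without a dead zone, FE alone guarantees exponential convergence if $\lambda<(1-\mu)^2$, and a first-order plant shows that this threshold cannot be improved. The convergence proof uses no Lyapunov function, no persistent excitation argument, and no upper bound on the information matrix.

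## 1 Introduction

Recursive least squares (RLS) with exponential forgetting (EF) converges exponentially when the regressor is persistently exciting [4, 5]. Since persistent excitation (PE) is rarely available in operation, estimators that need excitation only on one finite interval are of practical interest. TLF-RLS, due to Tsuruhara and Ito [1], is such an estimator. Its inner layer stores the data in a square matrix $\Phi(k)$ by the DF algorithm of Cao and Schwartz [2]. Its outer layer runs RLS with $\Phi(k)$ as the regressor, using either EF or a matrix rule called reconfiguration-based EF (ReEF).

The main theorem of [1], Theorem 3 there, asserts global exponential convergence under FE regardless of the ReEF forgetting factors. Its proof has four stages:

1. Two-sided bounds on $\Phi(k)$ are quoted from [2].
2. PE of $\Phi(k)$ is deduced.
3. The outer information matrix is bounded on both sides by sums over windows.
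4. A Lyapunov function is shown to decrease.

The general stability theorem of Lai and Bernstein [6, Theorem 2] could replace the last stage. It also rests on PE and Lyapunov analysis.

In this paper, the first stage is proved directly by comparing $\Phi(k)$ with a multiple of the identity. The other three are replaced by one observation: the outer layer multiplies the vector $R(k)\tilde\theta(k)$, the information matrix times the parameter error, by a matrix of norm at most $\lambda$.

Both steps have precedents.

- For scalar forgetting, the identity $R(k)\tilde\theta(k)=\lambda^kR(0)\tilde\theta(0)$ is well known. Goel, Bruce, and Bernstein use it for a Lyapunov-free proof under PE [7, Eq. (14) and Theorem 7], and Ortega, Romero, and Aranovskiy exploit the same structure under interval excitation [8]. It extends to ReEF because the forgetting matrix commutes with $R(k)$.
- Bounds for DF with a dead zone are due to [2], and explicit ones to Lai and Bernstein [3, Theorem 3]. No novelty is claimed for these bounds. They are derived here from the classical variational formula for a Schur complement; see Anderson and Trapp [9].

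The direct argument also exposes a gap. The methods of [2, 3] suspend forgetting when the regressor is small, whereas Algorithm 1 of [1] has no such dead zone. Without it, the quoted lower bound on $\Phi(k)$ can fail, and so can the theorem. Ogri et al. [10, Remark 2] point out a related unstated excitation hypothesis in continuous-time DF.

The contributions are as follows.

1. Exponential convergence with rate $\lambda$ is proved for all forgetting factors, under FE and a dead zone. For the algorithm as printed, it is proved whenever the lower bound on $\Phi(k)$ used in [1] holds. The Lyapunov inequality of [1] gives the rate $\sqrt\lambda$.
2. For the algorithm as printed, exponential convergence is proved under FE alone when $\lambda<(1-\mu)^2$.
3. For every $\lambda\ge(1-\mu)^2$, a counterexample to the printed statement is given. That statement therefore cannot be proved without a qualification such as those above.
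4. Ultimate boundedness of the condition number is obtained without Assumptions 1 and 2 of [1], provided $\Phi(k)$ stays uniformly positive definite and only finitely many nonzero samples are stored without forgetting.

Section 2 formulates the problem, and Section 3 describes the two layers. Section 4 contains the stability analysis, Section 5 the counterexample, and Section 6 the conclusion.

*Notation.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For symmetric matrices, $A\ge A'$ means that $A-A'$ is positive semidefinite, and $\sigma_{\min}(A)$ is the smallest eigenvalue. For $A>0$, $\kappa(A)\triangleq\|A\|/\sigma_{\min}(A)=\kappa(A^{-1})$.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

The data satisfy

$$
y(k+1)=\phi^T(k)\theta,\qquad k\ge0, \tag{1}
$$

where $\theta\in\mathbb R^n$ is constant and unknown. For an estimate $\hat\theta(k)$, let $\tilde\theta(k)\triangleq\hat\theta(k)-\theta$. The error *converges globally and exponentially with rate* $q\in(0,1)$ if

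$$
\|\tilde\theta(k)\|\le Cq^k\|\tilde\theta(0)\|\qquad\text{for all }k\ge0\text{ and all }\hat\theta(0).
$$

The constant $C$ may depend on the regressor sequence and the design parameters, but not on $\hat\theta(0)$.

### 2.2 Preliminaries

Put $m(k)\triangleq\sqrt{1+\|\phi(k)\|^2}$ and $\psi(k)\triangleq\phi(k)/m(k)$, so that $\|\psi(k)\|<1$.

**Definition 1.** The regressor satisfies the FE condition if $\phi(0),\dots,\phi(K-1)$ span $\mathbb R^n$ for some $K$. Equivalently, $\sum_{i<K}\psi(i)\psi^T(i)>0$.

Fix $\mu\in(0,1)$ and a vector $\psi\neq0$. For $A\ge0$ with $\psi^TA\psi>0$, one DF step is the map

$$
T(A)\triangleq A-\mu\frac{A\psi\psi^TA}{\psi^TA\psi}+\psi\psi^T .
$$

**Lemma 1.** *The map $T$ preserves the order $\ge$, and $T(A)\ge(1-\mu)A+\psi\psi^T$. For $c>0$,*

$$
T(cI)=cI+\Bigl(1-\frac{\mu c}{\|\psi\|^2}\Bigr)\psi\psi^T . \tag{2}
$$

*Proof.* Minimizing a quadratic in $t\in\mathbb R$ gives

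$$
x^TT(A)x=(1-\mu)\,x^TAx+\mu\min_{t}\,(x-t\psi)^TA(x-t\psi)+(\psi^Tx)^2 .
$$

The right-hand side is nondecreasing in $A$, and its middle term is nonnegative. Equation (2) follows by substitution. ∎

## 3 Identification methods

### 3.1 Generation of the augmented regressor matrix

Starting from $\Phi(0)=0$ and $X(0)=0$, the inner layer computes

$$
\begin{aligned}
\Phi(k+1)&=(I-G(k))\Phi(k)+\psi(k)\psi^T(k),\\
X(k+1)&=(I-G(k))X(k)+\psi(k)\,y(k+1)/m(k).
\end{aligned} \tag{3}
$$

On a set $\mathcal F$ of *forgetting steps*,

$$
G(k)=\mu\,\frac{\Phi(k)\psi(k)\psi^T(k)}{\psi^T(k)\Phi(k)\psi(k)},
$$

and $G(k)=0$ at all other steps. Thus $\Phi(k+1)=T(\Phi(k))$ with $\psi=\psi(k)$ when $k\in\mathcal F$. By (1) and induction,

$$
X(k)=\Phi(k)\theta . \tag{4}
$$

The analysis allows any set $\mathcal F$ on which the denominator of $G(k)$ is positive. Two choices are of interest.

- **Printed rule** [1, Algorithm 1]. A step belongs to $\mathcal F$ when $\phi(k)\ne0$ and adding $\psi(k)\psi^T(k)$ does not raise the rank of $\Phi(k)$. A zero regressor, for which the formula in [1] reads $0/0$, causes no update.
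- **Dead-zone rule.** Fix $\varepsilon>0$ and follow the printed rule, except that once $\Phi(k)>0$, steps with $\|\phi(k)\|\le\varepsilon$ are left out of $\mathcal F$. Such a sample may be stored without forgetting, as in [2]. It may instead be discarded, that is, replaced by $\phi(k)=0$ and $y(k+1)=0$, as in [3].

**Condition 1.** There is $\eta>0$ such that $\|\psi(k)\|^2\ge\eta$ for all $k\in\mathcal F$.

Let $k_e$ be the first step at which $\Phi(k)>0$. Let $N$ be the number of steps $k\notin\mathcal F$ with $\phi(k)\ne0$.

**Proposition 1.** *Assume the FE condition.*

*(a) $k_e$ is finite, and $\Phi(k)\ge(1-\mu)^{k-k_e}\Phi(k_e)>0$ for all $k\ge k_e$.*

*(b) Under Condition 1, with $a\triangleq\min\{\sigma_{\min}(\Phi(k_e)),\,\eta/\mu\}>0$,*

$$
\Phi(k)\ge aI\qquad\text{for all }k\ge k_e. \tag{5}
$$

*(c) If $N<\infty$, then $\Phi(k)\le bI$ for all $k$, where $b\triangleq N+1/\mu$.*

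*Proof.* (a) By Lemma 1 and induction, $\Phi(k)\ge0$ and $\Phi(k+1)\ge(1-\mu)\Phi(k)+\psi(k)\psi^T(k)$ at every step. Hence $\Phi(K)\ge(1-\mu)^K\sum_{i<K}\psi(i)\psi^T(i)>0$, and iterating from $k_e$ gives the stated bound.

(b) Suppose $\Phi(k)\ge aI$, which is true at $k=k_e$. If $k\notin\mathcal F$, then $\Phi(k+1)\ge\Phi(k)$. If $k\in\mathcal F$, then $\mu a\le\|\psi(k)\|^2$, so Lemma 1 gives $\Phi(k+1)\ge T(aI)\ge aI$.

(c) For $c\ge1/\mu$, equation (2) gives $T(cI)\le cI$, so a forgetting step preserves the bound $\Phi\le cI$. Start with $c=1/\mu$. Each of the $N$ other nontrivial steps raises $c$ by at most $1$. ∎

**Remark 1.** Under FE, the dead-zone rule satisfies Condition 1 automatically. Only finitely many forgetting steps precede $k_e$, and $\|\psi(k)\|^2>\varepsilon^2/(1+\varepsilon^2)$ at the later ones. The printed rule satisfies Condition 1 when the nonzero regressors are bounded away from zero. For the printed rule, and for the dead-zone rule with discarding, $N\le n$, because each step counted by $N$ raises the rank and the rank never falls.

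### 3.2 TLF-RLS with ReEF

Let $P(0)>0$ and $R(k)\triangleq P^{-1}(k)$. At step $k$, choose an orthogonal matrix $U(k)$ that diagonalizes $P(k)$, and forgetting factors

$$
\lambda_1(k),\dots,\lambda_n(k)\in(0,\lambda],\qquad\lambda<1. \tag{6}
$$

Set

$$
D(k)\triangleq U(k)\,\mathrm{diag}\{\lambda_i(k)\}\,U^T(k),\qquad B(k)\triangleq D^{-1/2}(k),\qquad L(k)\triangleq B(k)P(k)B(k).
$$

With $\bar N(k)\triangleq I+\Phi(k)L(k)\Phi(k)$, the outer layer of [1] is

$$
\begin{aligned}
\hat\theta(k+1)&=\hat\theta(k)-L(k)\Phi(k)\bar N^{-1}(k)\bigl(\Phi(k)\hat\theta(k)-X(k)\bigr),\\
P(k+1)&=L(k)-L(k)\Phi(k)\bar N^{-1}(k)\Phi(k)L(k).
\end{aligned} \tag{7}
$$

EF is the choice $D(k)=\lambda I$. ReEF [1, Algorithm 2] takes distinct factors between a design value $\lambda_{\min}$ and

$$
\lambda_{\max}(k)=\min\{\lambda,\ \rho\,\kappa(P(k))\,\lambda_{\min}\},\qquad\rho\in(0,1), \tag{8}
$$

where $\lambda$ is the cap set by the designer. It assigns smaller factors to larger eigenvalues of $R(k)$. Section 4 uses only (6), so it covers EF, ReEF, and any switching between them.

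## 4 Stability analysis

The outer layer is first written in information form. The bound on the condition number and the convergence of the parameter error then follow, and the latter does not depend on the former.

**Proposition 2.** *For all $k\ge0$,*

$$
R(k+1)=D(k)R(k)+\Phi^2(k)\ \ge\ \Phi^2(k), \tag{9}
$$

$$
R(k+1)\tilde\theta(k+1)=D(k)\,R(k)\tilde\theta(k). \tag{10}
$$

*Proof.* Since $U(k)$ diagonalizes both $B(k)$ and $R(k)$, we have $L^{-1}(k)=D(k)R(k)>0$. The matrix inversion lemma applied to (7) gives (9). By (4) and (7),

$$
\tilde\theta(k+1)=\bigl(I-L(k)\Phi(k)\bar N^{-1}(k)\Phi(k)\bigr)\tilde\theta(k)=P(k+1)L^{-1}(k)\tilde\theta(k),
$$

which is (10). ∎

**Theorem 1 (condition number).** *Assume the FE condition, $N<\infty$, and (5) for some $a>0$; the last holds under Condition 1. Then, for $k>k_e$,*

$$
a^2I\le R(k)\le\Bigl(\lambda^k\|R(0)\|+\frac{b^2}{1-\lambda}\Bigr)I .
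$$

*In particular, $\kappa(P(k))$ is bounded, and $\limsup_{k\to\infty}\kappa(P(k))\le b^2/\bigl((1-\lambda)a^2\bigr)$ for every $P(0)$.*

*Proof.* The lower bound follows from (5) and (9). For the upper bound, iterate $\|R(k+1)\|\le\lambda\|R(k)\|+b^2$, which follows from (9) and Proposition 1(c). ∎

The main result is the following.

**Theorem 2 (parameter error).** *Consider (1), (3), (6), and (7), and assume the FE condition. Then*

$$
\|\tilde\theta(k)\|\le\frac{\lambda^k\,\|R(0)\tilde\theta(0)\|}{\sigma_{\min}(\Phi(k-1))^2}\qquad\text{for all }k>k_e. \tag{11}
$$

*Consequently:*

*(a) Suppose the dead-zone rule is used, or Condition 1 holds, or, more generally, (5) holds for some $a>0$. Then the error converges globally and exponentially with rate $\lambda$, for all $\lambda,\mu\in(0,1)$.*

*(b) If $\lambda<(1-\mu)^2$, then the error converges globally and exponentially with rate $\lambda/(1-\mu)^2$, with no further assumption. This includes the printed rule.*

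*Proof.* Since $\|D(k)\|\le\lambda$, equation (10) gives $\|R(k)\tilde\theta(k)\|\le\lambda^k\|R(0)\tilde\theta(0)\|$. Hence, for all $k\ge0$,

$$
\|\tilde\theta(k)\|\le\lambda^k\,\|P(k)\|\,\|R(0)\tilde\theta(0)\|. \tag{12}
$$

For $k>k_e$, inequality (9) gives $\|P(k)\|\le\sigma_{\min}(\Phi(k-1))^{-2}$, which proves (11).

For (a), insert (5), which holds in the first two cases by Remark 1 and Proposition 1(b). For (b), insert Proposition 1(a). The finitely many steps $k\le k_e$ are absorbed into $C$ by (12). ∎

**Remark 2.** The proof in [1] starts from the bound (5), which is asserted in Proposition 1 there. Theorem 2(a) therefore covers every case in which that proof is valid. It needs no upper bound on $\phi(k)$, $\Phi(k)$, or $R(k)$.

**Remark 3.** Under the hypotheses of Theorem 1, the convergence is also uniform in the starting time. Iterating (10) from step $j$ gives

$$
\|\tilde\theta(k)\|\le\lambda^{k-j}\,\|P(k)\|\,\|R(j)\|\,\|\tilde\theta(j)\|,\qquad k\ge j\ge0,
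$$

and both matrix norms are bounded by Theorem 1.

## 5 Counterexample

This section shows that, for the printed rule, the restriction in Theorem 2(b) cannot be weakened.

### 5.1 Setting

Let $s\triangleq1-\mu$, and consider the stable plant

$$
y(k+1)=s\,u(k)+s\,y(k),\qquad y(0)=0,
$$

driven by the unit pulse $u(0)=1$, $u(k)=0$ for $k\ge1$. With $\phi(k)=[u(k),\ y(k)]^T$ and $\theta=[s,\ s]^T$,

$$
\phi(0)=[1,\ 0]^T,\qquad \phi(k)=[0,\ s^k]^T\quad(k\ge1).
$$

This regressor is bounded and satisfies the FE condition.

The inner layer uses the printed rule. The outer layer starts from any diagonal $P(0)>0$. It uses either EF with factor $\lambda$, or ReEF with cap $\lambda$ and constants $\lambda_{\min}\in(0,\lambda)$ and $\rho\in(0,1)$.

The ReEF rule does not apply at a step where (8) gives $\lambda_{\max}(k)\le\lambda_{\min}$, for instance when $P(k)$ is a multiple of $I$. At such steps we allow any diagonal $D(k)$ satisfying (6). This includes the uniform forgetting that [1] recommends for small condition numbers.

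### 5.2 Results and discussion

**Proposition 3.** *In this setting, $\sigma_{\min}(\Phi(k))\to0$ and $\kappa(P(k))\to\infty$. Suppose that the second component of the initial error satisfies $\tilde\theta_2(0)\ne0$, as it does for $\hat\theta(0)=0$.*

*(a) If $\lambda>(1-\mu)^2$, then $\inf_k|\tilde\theta_2(k)|>0$.*

*(b) If $\lambda=(1-\mu)^2$, then $\inf_k\,(k+1)|\tilde\theta_2(k)|>0$.*

*In neither case does the error converge exponentially.*

*Proof.* Steps $0$ and $1$ raise the rank, and all later steps are forgetting steps. Thus $\Phi(k)=\mathrm{diag}\{1/2,\ g(k)\}$ for $k\ge1$, where $g(0)=g(1)=0$ and

$$
g(k+1)=s\,g(k)+\frac{s^{2k}}{1+s^{2k}},\qquad k\ge1 .
$$

Dividing by $s^{k+1}$ and summing gives

$$
g(k)\le s^k\sum_{j\ge1}s^{j-1}=\frac{s^k}{\mu}. \tag{13}
$$

In particular, $\sigma_{\min}(\Phi(k))\to0$.

By (9) and induction, $D(k)$ and $R(k)=\mathrm{diag}\{r_1(k),\ r_2(k)\}$ are diagonal. Moreover, $r_1(k)\ge1/4$ for $k\ge2$, while $r_2(k+1)\le\lambda r_2(k)+g^2(k)$ forces $r_2(k)\to0$. Hence $\kappa(P(k))\to\infty$.

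Let $d(k)$ be the second diagonal entry of $D(k)$. For all large $k$, we have $r_2(k)<r_1(k)$ and (8) gives $\lambda_{\max}(k)=\lambda$, so $d(k)=\lambda$ under ReEF as well as under EF. Therefore

$$
\pi(k)\triangleq\prod_{j<k}d(j)\ge c\lambda^k
$$

for some $c>0$ and all $k$. The second components of (9) and (10) give

$$
r_2(k)=\pi(k)\bigl(r_2(0)+S(k)\bigr),\qquad r_2(k)\tilde\theta_2(k)=\pi(k)\,r_2(0)\,\tilde\theta_2(0),
$$

where $S(k)\triangleq\sum_{j<k}g^2(j)/\pi(j+1)$. Together with (13), this yields

$$
\tilde\theta_2(k)=\frac{\tilde\theta_2(0)}{1+S(k)/r_2(0)},\qquad 0\le S(k)\le\frac1{c\lambda\mu^2}\sum_{j<k}\Bigl(\frac{s^2}{\lambda}\Bigr)^{j}.
$$

The last sum is bounded if $\lambda>s^2$, and it equals $k$ if $\lambda=s^2$. ∎

**Remark 4.** The failure does not come from the convention for steps at which ReEF does not apply. Take $\mu=\lambda=\rho=0.99$ and $\lambda_{\min}=0.01$, values used in the third simulation of [1], and take $P(0)=\mathrm{diag}\{1,\ 1000\}$. Then $r_1(k)\ge0.01$ and

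$$
r_2(k)\le10^{-3}+\sum_{j\ge2}g^2(j)<2\times10^{-3}
$$

for all $k$, so $\kappa(P(k))>5$. The ReEF rule therefore applies at every step, and Assumptions 1 and 2 of [1] hold throughout. The error nevertheless stays away from zero, and the condition number diverges. Thus Proposition 1 and Theorems 2 and 3 of [1] all need a qualification.

**Remark 5.** The mechanism is that DF removes a fixed fraction of the stored information along $\phi(k)$, however little the new sample contributes. A dead zone prevents this. With any $\varepsilon>0$, Theorem 2(a) gives convergence with rate $\lambda$ for the same plant and input.

## 6 Conclusion

For constant parameters and noise-free data, the convergence of TLF-RLS under FE follows from two facts. The DF map preserves the matrix order, which keeps $\Phi(k)$ above a multiple of the identity when forgetting is applied only to regressors bounded away from zero. The outer layer contracts $R(k)\tilde\theta(k)$ by the factor $\lambda$ at every step.

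With a dead zone, these facts prove the global exponential convergence claimed in [1] for all forgetting factors. Without one, FE alone guarantees exponential convergence when $\lambda<(1-\mu)^2$, and it does not when $\lambda\ge(1-\mu)^2$.
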